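# Dichotomous Valuation without Equality of Opportunity: How Far Efficiency Alone Determines the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The dichotomous value scores each of $n$ candidate variables by its expected marginal effect under a prior on models. Hu (2020) proved that this is the Shapley value when two conditions hold: the scores always add up to the total performance, and models of equal size are equally likely. We drop the second condition. The priors that satisfy the first form a polytope of dimension $\binom{n}{\lfloor n/2\rfloor}$, which we describe completely. Each of them returns exactly the Shapley value when interactions have order at most $\lceil n/2\rceil$, and this order is best possible. For arbitrary normalized performance functions, each score is within $3/\sqrt n$ of the Shapley value, and this rate is optimal. For monotone ones, the worst-case difference lies between constant multiples of $1/n$ and $(\ln\ln n)/n$.

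**Keywords:** Shapley value; dichotomous value; efficiency; exchangeability; variable selection

**JEL Codes:** C11, C52, C71

## 1. Introduction

Suppose an analyst has $n$ candidate regressors and a measure $v(T)$ of how well each subset $T$ performs. She does not know the right model, so she places a prior on it and scores each variable by the expected difference that it makes. She also wants the scores to add up to the performance gained by using all the variables, whatever $v$ turns out to be. Call a prior *efficient* if it guarantees this. How much freedom does efficiency leave her?

Hu (2020, Theorem 1) answered this question under *equality of opportunity*, the assumption that models of the same size are equally likely. The efficient priors then form a line segment, and all of them produce the Shapley (1953) value. An analyst who regards some models as more plausible than others of the same size cannot use this theorem. We answer the question for all priors.

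Our results are of three kinds. First, we find every efficient prior (Theorem 1). Hu's segment lies in a polytope of exponentially large dimension, and no other point of that polytope gives the Shapley value for every $v$. Hu's full conclusion survives if equality of opportunity is assumed at one middle size only (Theorem 2).

Second, efficiency alone gives the Shapley value exactly whenever no interaction in $v$ involves more than $\lceil n/2\rceil$ variables (Theorem 3).

Third, and mainly, efficiency alone gives the Shapley value approximately for every $v$. We compute the exact radius of the polytope in a weighted mean-square distance (Theorem 4). From it we obtain the optimal rate $n^{-1/2}$ for the difference between the two scores of a variable (Theorem 5). If $v$ is monotone, the rate improves to $(\ln\ln n)/n$, and to the optimal $1/n$ for priors with a bounded likelihood ratio (Theorem 6).

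The closest earlier result is Hu's theorem, which first appeared in Hu (2002); Hu (2006) treats voting games. Laruelle and Valenciano (2005) and Koster et al. (2017) allow arbitrary distributions on coalitions and ask when related conditional expectations coincide with the classical values. Kurz and Napel (2018) study a roll-call value that is efficient under every distribution, and prove that it is the Shapley value exactly when the distribution is exchangeable.

Without symmetry, the general result is that of Weber (1988): efficient probabilistic values are averages of marginal contributions over a random order. The values studied here belong to that class, but membership implies none of our bounds. If two variables are jointly necessary and the rest are useless, a fixed order scores the two as $0$ and $1$ for every $n$, while the Shapley value gives each $1/2$. Our bounds arise because all variables are evaluated under one common prior.

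We borrow several tools. The facts on harmonic polynomials come from Filmus and Mossel (2019), who trace them to Dunkl. Bounding a distribution through the nonnegativity of an adjacency form is an idea from coding theory (Navon and Samorodnitsky, 2009), applied to $n/2$-wise independence by Bhangale and Potukuchi (2017). Section 4 also uses random maximal chains (Lubell, 1966), conjugation by slowly varying weights (Combes and Thomas, 1973), and Chebyshev expansions of a Markov operator (Carne, 1985).

Section 2 classifies the efficient priors and gives the exact results. Section 3 bounds the departure from the Shapley value in general, and Section 4 treats monotone performance functions. Section 5 concludes. All proofs appear in the Supplementary Appendix.

## 2. Evaluation without Equal Opportunity

Let $N=\{1,\dots,n\}$ with $n\ge2$. A performance function is any map $v:2^N\to\mathbb R$. We write $T\cup i$, $T\setminus i$ and $T\triangle i$ for the union, difference and symmetric difference with $\{i\}$, and $1_T\in\{0,1\}^n$ for the indicator vector of $T$. The sign $\equiv$ means equality for every $v$.

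### 2.1 *The D-value*

A prior $\mu$ assigns probability $P(T)$ to the event that the random model $\mathbf S$ equals $T$. Put $\Delta_iv(T)=v(T\cup i)-v(T\setminus i)$. The *dichotomous value*, or *D-value*, of variable $i$ is

$$\psi_i[v;\mu]=\sum_{T\subseteq N}P(T)\,\Delta_iv(T).$$

It is the sum of the expected marginal gain $\mathbb E[v(\mathbf S)-v(\mathbf S\setminus i)]$ and the expected marginal loss $\mathbb E[v(\mathbf S\cup i)-v(\mathbf S)]$. The prior is *efficient* if

$$\sum_{i\in N}\psi_i[v;\mu]\equiv v(N)-v(\emptyset).$$

Define

$$a_t=\frac{t!\,(n-t)!}{(n+1)!}=\int_0^1p^t(1-p)^{n-t}\,dp,\qquad a=\min_t a_t=a_{\lfloor n/2\rfloor},\qquad m=\Big\lfloor\frac{n-1}{2}\Big\rfloor .$$

Let $\mu_0$ be the prior $P_0(T)=a_{|T|}$. Since $a_t+a_{t+1}=t!(n-1-t)!/n!$, its D-value is the Shapley value $\Psi[v]$. In particular, $\mu_0$ is efficient.

Following Hu, let $\mu[\eta;\mathrm{SV}]$ be the prior $P(T)=a_{|T|}+(-1)^{|T|}\eta$, provided that these numbers are nonnegative. Hu's theorem states that if $\mu$ is efficient and $P(T)$ depends only on $|T|$, then $\mu=\mu[\eta;\mathrm{SV}]$ for some $\eta$, and $\psi[v;\mu]\equiv\Psi[v]$.

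### 2.2 *All Efficient Priors*

A multilinear polynomial $Q(x_1,\dots,x_n)$ is *harmonic* if $\sum_i\partial Q/\partial x_i=0$. We use two facts from Filmus and Mossel (2019; Theorem 3.6, Lemma 3.7 and Corollary 3.9 of the arXiv version).

- **(H1)** The harmonic multilinear polynomials are spanned by the products of differences $x_i-x_j$ over disjoint pairs, the empty product included. They have degree at most $\lfloor n/2\rfloor$ and form a space of dimension $\binom n{\lfloor n/2\rfloor}$.
- **(H2)** Every function on the sets of size $t$ is represented by exactly one harmonic multilinear polynomial of degree at most $\min(t,n-t)$.

**Theorem 1.** *A prior is efficient if and only if*

$$P(T)=a_{|T|}+(-1)^{|T|}Q(1_T)\quad\text{for all }T\subseteq N \tag{1}$$

*for some harmonic multilinear $Q$. Every such $Q$ that makes (1) nonnegative defines a prior, and these priors form a polytope of dimension $\binom n{\lfloor n/2\rfloor}$.*

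*Two efficient priors have the same D-value for every $v$ if and only if their polynomials differ by a constant. In particular, $\psi[v;\mu]\equiv\Psi[v]$ if and only if $\mu=\mu[\eta;\mathrm{SV}]$ for some $\eta$.*

*Proof*: See Supplementary Appendix SA-1.

For example, let $\mu^\dagger$ be the efficient prior with $Q=a(x_2-x_1)$. It satisfies $0\le P\le 2P_0$. For $n=3$ it is as follows.

| $T$ | $\emptyset$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| $12P(T)$ | 3 | 2 | 0 | 1 | 1 | 0 | 2 | 3 |

In the three-player majority game its D-value is $(\frac16,\frac12,\frac13)$. Thus Hu's theorem becomes false if equality of opportunity is simply deleted.

### 2.3 *Exact Recovery of the Shapley Value*

The next theorem identifies the sizes at which equality of opportunity is needed.

**Theorem 2.** *Let $t=\lfloor n/2\rfloor$ or $t=\lceil n/2\rceil$. If $\mu$ is efficient and all models of size $t$ are equally likely, then $\mu=\mu[\eta;\mathrm{SV}]$ for some $\eta$, and $\psi[v;\mu]\equiv\Psi[v]$. Equality of opportunity at all sizes other than $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ does not suffice.*

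*Proof*: See Supplementary Appendix SA-2.

We may instead restrict $v$ and assume no symmetry at all. The *order* of $v$ is its degree as a multilinear polynomial in $1_T$, that is, the size of its largest interaction.

**Theorem 3.** *If $\mu$ is efficient and $v$ has order at most $\lceil n/2\rceil$, then $\psi[v;\mu]=\Psi[v]$. For every $n\ge2$, this equality fails for some efficient prior and some $v$ of order $\lceil n/2\rceil+1$.*

*Proof*: See Supplementary Appendix SA-3.

It follows that efficiency on a pool about twice as large can replace equality of opportunity altogether.

**Corollary 1.** *Let $\mathbf S'$ have an efficient prior on a finite set $N'\supseteq N$, and let $\mu$ be the law of $\mathbf S'\cap N$. If $|N'|\ge2n-1$, then $\psi[v;\mu]\equiv\Psi[v]$. If $|N'|\ge2n+1$, then $\mu=\mu_0$.*

*Proof*: See Supplementary Appendix SA-4.

## 3. Departure from the Shapley Value

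### 3.1 *The Radius of the Polytope*

Although the polytope has large dimension, it is narrow. In the following weighted distance, none of its points is farther from $\mu_0$ than the far end of Hu's segment.

**Theorem 4.** *Every efficient prior satisfies*

$$\sum_{T\subseteq N}\big|n-2|T|\big|\,\big(P(T)-P_0(T)\big)^2\ \le\ a_m^2\sum_{T\subseteq N}\big|n-2|T|\big|\ \le\ \frac{3}{2^n\sqrt n}. \tag{2}$$

*The first inequality is an equality for $\mu[(-1)^{m+1}a_m;\mathrm{SV}]$.*

*Proof*: See Supplementary Appendix SA-5.

### 3.2 *Arbitrary Performance Functions*

Write $\operatorname{osc}(u)=\max u-\min u$.

**Theorem 5.** *Every efficient prior is within total variation distance $3/\sqrt n$ of $\mu_0$. Consequently, for all $v$ and $i$,*

$$\big|\psi_i[v;\mu]-\Psi_i[v]\big|\le\frac{3}{\sqrt n}\,\operatorname{osc}(\Delta_iv).$$

*In neither statement can $3/\sqrt n$ be replaced by a number smaller than $1/(4\sqrt{n+1})$.*

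*Proof*: See Supplementary Appendix SA-6.

## 4. Monotone Performance Functions

We call $v$ *monotone* if $v(T)\le v(T')$ whenever $T\subseteq T'$. For such $v$, the bound of Theorem 5 can almost be squared.

For functions on $2^N$, let $\langle u,u'\rangle=\sum_Tu(T)u'(T)$, with norm $\|u\|$, and let $u^\pm=\max(\pm u,0)$. Define

$$(Au)(T)=\frac1n\sum_{i\in N}u(T\triangle i).$$

The matrix $A$ is symmetric, has nonnegative entries, and has norm $1$. In Sections 4.1 and 4.2 we fix:

- an efficient prior, with $g=P-P_0$;
- a monotone $f:2^N\to\{0,1\}$, with $f(\emptyset)=0$ and $f(N)=1$.

The task is to bound $\langle g,f\rangle$. The letter $C$ denotes absolute constants, which may change from line to line.

### 4.1 *Smoothing the Prior*

Each application of $A$ to $g$ changes $\langle g,f\rangle$ by only $O(1/n)$.

**Lemma 1.** *We have $AP_0\le(1+2/n)P_0$. For $1\le j\le n$,*

$$A^jg\ge-8P_0,\qquad \|A^jg\|^2\le36a,\qquad |\langle g-A^jg,f\rangle|\le\frac{16j}{n}.$$

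*Proof*: See Supplementary Appendix SA-7.

### 4.2 *Localization*

We measure $A^jg$ with weights that concentrate within about $J$ steps of the boundary between $\{f=0\}$ and $\{f=1\}$.

**Lemma 2.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, there are positive functions $W_J\le n/a$, defined for real $J\ge1$ and nondecreasing in $J$, with these properties:*

*(a) $\frac1n\sum_i\big(W_J(T\triangle i)/W_J(T)-1\big)^+\le3/J$ for every $T$.*

*(b) If $c\ge1$, $|u|\le cP_0$ and $\|u\|^2\le36a$, then $\langle W_J,u^2\rangle\le38c^2J^3$.*

*(c) $\sum_T(f-Af)(T)^2/W_1(T)\le8/n^2$.*

*Proof*: See Supplementary Appendix SA-8.

For the next two lemmas assume $n\ge n_0$, and put $w_J=\sqrt{W_J}$. For $L\ge1$, say that $u$ is *$L$-regular* if

$$\|w_Ju\|\le J^2\quad\text{for all }J\ge L.$$

Since the weights increase with $J$, this implies $\|w_Ju\|\le\max(J,L)^2$ for all $J\ge1$. On regular functions, smooth functions of $A$ nearly commute with the weights.

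**Lemma 3.** *For each $\varphi\in C^{12}[-1,1]$ there is a constant $C_\varphi$, depending only on $\varphi$, such that for every $L$-regular $u$ and every $J\ge1$,*

$$\big\|w_J\,\varphi(A)u-\varphi(A)(w_Ju)\big\|\le C_\varphi\,J^{-1/2}\max(J,L)^2.$$

*Proof*: See Supplementary Appendix SA-9.

Because probabilities are nonnegative, a fixed number of smoothing steps reduces $L$ to a power of itself.

**Lemma 4.** *There is an absolute constant $L_0\ge e$ with the following property. If $L\ge L_0$, $1\le j\le n-13$, and $A^jg$ is $L$-regular, then $A^{j+13}g$ is $L^{9/10}$-regular.*

*Proof*: See Supplementary Appendix SA-10.

### 4.3 *The Monotone Bound*

**Theorem 6.** *Let $\mu$ be efficient, and put $K=\min\{n,\ \max_TP(T)/P_0(T)\}$. For every monotone $v$ and every $i$,*

$$\big|\psi_i[v;\mu]-\Psi_i[v]\big|\le C\,\frac{\ln\ln(16K)}{n}\,\big[v(N)-v(\emptyset)\big],$$

*where $C$ is an absolute constant. Conversely, $\mu^\dagger$ has $K\le2$, and for the indicator $v$ of $\{|T|>m\}$ it gives $|\psi_1[v;\mu^\dagger]-\Psi_1[v]|\ge 1/(2n+2)$.*

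*Proof*: See Supplementary Appendix SA-11.

As an application, let $v(T)$ be the $R^2$ of the least-squares regression on $T$. This function is monotone and takes values in $[0,1]$. For every data set and every efficient prior, each regressor's share of $R^2$ is therefore within $O((\ln\ln n)/n)$ of its Shapley share.

## 5. Conclusions

Much of Hu's theorem is a consequence of efficiency alone. Equality of opportunity matters at a single model size, and it affects only interactions among more than $\lceil n/2\rceil$ variables. Its effect on any one score vanishes as the pool of candidates grows. An analyst who wants prior information to move a score substantially must therefore give up efficiency or the common prior.

One gap remains. For monotone $v$, the rate $1/n$ is optimal among priors with $P\le KP_0$, for any fixed $K\ge2$. For unrestricted efficient priors, our upper and lower bounds differ by a factor of order $\ln\ln n$, and we have not determined whether that factor is needed.

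---

# Supplementary Appendix

We use two elementary facts throughout. If a polynomial $R$ has degree less than $n$, each of its monomials omits a variable, and so

$$\sum_{T\subseteq N}(-1)^{|T|}R(1_T)=0. \tag{A.1}$$

The central binomial coefficients satisfy

$$\frac{2^k}{\sqrt{2k+2}}\le\binom{k}{\lfloor k/2\rfloor}\le\frac{2^k}{\sqrt{k+1}},\qquad\text{whence}\qquad a\ge\frac{1}{2^n\sqrt{n+1}}. \tag{A.2}$$

### SA-1. Proof of Theorem 1

For any function $g$, collecting the coefficient of $v(T)$ as in Hu's proof gives $\sum_i\langle g,\Delta_iv\rangle=\langle Dg,v\rangle$, where

$$(Dg)(T)=\sum_{i\in T}\big[g(T)+g(T\setminus i)\big]-\sum_{i\notin T}\big[g(T)+g(T\cup i)\big].$$

Let $\mathcal H=\ker D$. Since $\mu_0$ is efficient, a prior is efficient if and only if $P-P_0\in\mathcal H$.

Every $g$ can be written uniquely as $g(T)=(-1)^{|T|}Q(1_T)$ with $Q$ multilinear. Then

$$g(T)+g(T\triangle i)=\begin{cases}(-1)^{|T|}\,\partial_iQ(1_T),& i\in T,\\ -(-1)^{|T|}\,\partial_iQ(1_T),& i\notin T.\end{cases} \tag{A.3}$$

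Hence $(Dg)(T)=(-1)^{|T|}\sum_i\partial_iQ(1_T)$. Thus $g\in\mathcal H$ exactly when $Q$ is harmonic, which proves (1).

By (H1) and (A.1), every $g\in\mathcal H$ sums to zero, so nonnegativity is the only further constraint. As $P_0>0$, all sufficiently small $Q$ satisfy it. The dimension now follows from (H1).

Finally, let $g$ be the difference of two priors. Their D-values for variable $i$ differ by

$$\sum_{T\not\ni i}\big[g(T)+g(T\cup i)\big]\Delta_iv(T).$$

For fixed $i$, the numbers $\Delta_iv(T)$ with $T\not\ni i$ can be chosen freely. By (A.3), the difference vanishes for all $v$ and $i$ exactly when every $\partial_iQ$ is zero, that is, when $Q$ is constant. ∎

### SA-2. Proof of Theorem 2

By (1), $Q$ is constant on the sets of size $t$. By (H1), its degree is at most $\lfloor n/2\rfloor=\min(t,n-t)$. The uniqueness in (H2) shows that $Q$ is a constant polynomial.

For the last assertion, let $k=\lfloor n/2\rfloor$ and

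$$Q^*=a\prod_{j=1}^k(x_j-x_{k+j}). \tag{A.4}$$

This polynomial is harmonic and nonconstant, and $|Q^*(1_T)|\le a$. By Theorem 1, it defines an efficient prior whose D-value is not the Shapley value. It vanishes unless $T$ contains exactly one member of each pair $\{j,k+j\}$, which forces $|T|\in\{k,n-k\}$. At all other sizes, $P=P_0$. ∎

### SA-3. Proof of Theorem 3

By (1),

$$\psi_i[v;\mu]-\Psi_i[v]=\sum_T(-1)^{|T|}Q(1_T)\,\Delta_iv(T).$$

The product $Q\cdot\Delta_iv$ has degree at most $\lfloor n/2\rfloor+\lceil n/2\rceil-1=n-1$. The sum vanishes by (A.1).

For sharpness, use the prior given by (A.4). Let $B=\{k+1,\dots,n\}$, and let $v$ be the indicator of $T\supseteq B\cup1$. It has order $\lceil n/2\rceil+1$, and $\Delta_1v$ is the indicator of $T\supseteq B$. On such sets $Q^*=a\prod_{j\le k}(x_j-1)$, which is nonzero only at $T=B$. Hence $|\psi_1[v;\mu]-\Psi_1[v]|=a>0$. ∎

### SA-4. Proof of Corollary 1

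The integral formula for $a_t$ shows that the prior $\mu_0$ on $N'$ induces the prior $\mu_0$ on $N$. The function $T\mapsto v(T\cap N)$ has order at most $n$. If $|N'|\ge2n-1$, Theorem 3 applies to it and gives the first claim.

If $|N'|\ge2n+1$, then $n+\lfloor|N'|/2\rfloor<|N'|$. By (1) and (A.1), applied on $N'$, every function of $T\cap N$ has the same expectation under the given prior as under $\mu_0$. ∎

### SA-5. Proof of Theorem 4

For $g\in\mathcal H$ and $|T|=t$, the equation $Dg=0$ reads

$$\sum_{i\notin T}g(T\cup i)-\sum_{i\in T}g(T\setminus i)=(2t-n)\,g(T). \tag{A.5}$$

Put $F_t=\sum_{|T|=t}\sum_{i\notin T}g(T)g(T\cup i)$, with $F_{-1}=F_n=0$. Multiplying (A.5) by $g(T)$ and summing over $|T|=t$ gives

$$F_t-F_{t-1}=(2t-n)\sum_{|T|=t}g(T)^2.$$

The factor $2t-n$ is negative for $t\le m$ and nonnegative for $t>m$. Telescoping over these two ranges yields

$$\sum_T\big|n-2|T|\big|\,g(T)^2=-2F_m. \tag{A.6}$$

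The sum $F_m$ has $M=(n-m)\binom nm=n\binom{n-1}{m}$ terms. Taking $g(T)=(-1)^{|T|}$ in (A.6) shows that $\sum_T|n-2|T||=2M$.

Now let $g=P-P_0$. Efficiency of $\mu$ and $\mu_0$, applied to the indicator of $\{|T|>m\}$, gives

$$\sum_{|T|=m}\sum_{i\notin T}\big[g(T)+g(T\cup i)\big]=0.$$

Since $a_{m+1}\le a_m$, we have $g\ge-a_m$ at sizes $m$ and $m+1$. Therefore

$$0\le\sum_{|T|=m}\sum_{i\notin T}\big[a_m+g(T)\big]\big[a_m+g(T\cup i)\big]=Ma_m^2+F_m.$$

Together with (A.6), this is the first inequality in (2).

For the second, we have $Ma_m=(n-m)/(n+1)\le2/3$, and $M\ge2^n\sqrt{n/8}$ by (A.2). Hence

$$2Ma_m^2\le\frac{8}{9M}\le\frac{3}{2^n\sqrt n}.$$

Finally, $a_t\ge a_m$ for every $t$ with the same parity as $m$. So $\mu[(-1)^{m+1}a_m;\mathrm{SV}]$ is a prior. It has $|g|=a_m$ everywhere and gives equality. ∎

### SA-6. Proof of Theorem 5

Let $g=P-P_0$. The total variation distance is $\sum_T\max(-g(T),0)$. Since $-g\le P_0$, each size contributes at most $1/(n+1)$. At most $\sqrt n+1$ sizes satisfy $|n-2t|<\sqrt n$, and together they contribute at most

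$$\frac{\sqrt n+1}{n+1}\le\frac{5}{4\sqrt n}.$$

On the remaining sets, (2) gives $\sum g(T)^2\le3/(2^nn)$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{3/n}$. Since $5/4+\sqrt3<3$, the first claim holds. The second follows because $\psi_i$ and $\Psi_i$ are the expectations of $\Delta_iv$ under $\mu$ and $\mu_0$.

For the lower bound, (A.3) gives

$$\psi_1[v;\mu^\dagger]-\Psi_1[v]=a\sum_{T\not\ni1}(-1)^{|T|}\Delta_1v(T). \tag{A.7}$$

Let $v$ be the indicator that $1\in T$ and $|T|$ is odd. Then $\operatorname{osc}(\Delta_1v)=1$, and (A.7) equals $2^{n-2}a\ge1/(4\sqrt{n+1})$. This number is also a lower bound for the total variation distance between $\mu^\dagger$ and $\mu_0$. ∎

### SA-7. Proof of Lemma 1

*Part I: the spectrum.* The homogeneous parts of a harmonic polynomial are harmonic. Let $Q$ be harmonic, multilinear and homogeneous of degree $k$. With $x=1_T$, Euler's identity gives

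$$\sum_iQ(1_{T\triangle i})=\sum_i\big[Q+(1-2x_i)\partial_iQ\big](x)=(n-2k)Q(x).$$

Thus $(-1)^{|T|}Q(1_T)$ is an eigenvector of $A$ with eigenvalue $2k/n-1$. Since $k\le n/2$,

$$A\mathcal H\subseteq\mathcal H,\quad\text{and the eigenvalues of }A\text{ on }\mathcal H\text{ lie in }[-1,0]. \tag{A.8}$$

*Part II: the pointwise bounds.* We have $ta_{t-1}=(n-t+1)a_t$ for $t\ge1$, and $(n-t)a_{t+1}=(t+1)a_t$ for $t<n$. Hence $AP_0\le(1+2/n)P_0$. Since $g\ge-P_0$, it follows that $A^jg\ge-e^2P_0\ge-8P_0$ for $0\le j\le n$.

*Part III: the norm.* Let $\tilde g$ equal $g$ when $|T|\ne n/2$, and $0$ otherwise. By (2) and (A.2), $\|\tilde g\|^2\le4a$. By (A.5), for $|T|=t$,

$$n(Ag)(T)=2\sum_{i\in T}g(T\setminus i)+(2t-n)g(T)=2\sum_{i\notin T}g(T\cup i)-(2t-n)g(T).$$

Use the first expression when $t<n/2$ and the second when $t>n/2$. When $t=n/2$, we have $(Ag)(T)=(A\tilde g)(T)$. In all cases $|Ag|\le2A|\tilde g|+|\tilde g|$. Therefore $\|A^jg\|^2\le\|Ag\|^2\le36a$ for $j\ge1$.

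*Part IV: the cost of one step.* Let $u=A^lg$ with $0\le l\le n$. By Part II, $|u|\le u+16P_0$. By monotonicity, $|f-Af|\le\frac1n\sum_i\Delta_if$. Since $u\in\mathcal H$ and $\mu_0$ is efficient,

$$|\langle u-Au,f\rangle|=|\langle u,f-Af\rangle|\le\frac1n\sum_i\langle u+16P_0,\Delta_if\rangle=\frac{16}{n}.$$

Summing over $l=0,\dots,j-1$ completes the proof. ∎

### SA-8. Proof of Lemma 2

*Part I: crossing times.* For each $T$, define a random integer $\tau_T\ge1$ as follows.

- If $f(T)=1$, delete the elements of $T$ in uniformly random order, and let $\tau_T$ be the number of deletions needed to reach $f=0$.
- If $f(T)=0$, add the missing elements in uniformly random order, and let $\tau_T$ be the number of additions needed to reach $f=1$.

Put $\rho=J/(J+1)$ and $V_J(T)=\mathbb E\,\rho^{\tau_T}\in(0,1)$. This is nondecreasing in $J$. We claim that

$$\frac1n\sum_i\Big(\frac{V_J(T\triangle i)}{V_J(T)}-1\Big)^+\le\frac1J,\qquad \langle P_0,V_J\rangle\le\frac{2J}{n+1},\qquad |f-Af|\le2V_1. \tag{A.9}$$

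For the first inequality, we may assume $f(T)=1$. The other case follows on replacing $f$ by $T\mapsto1-f(N\setminus T)$. Let $\bar V$ equal $V_J$ on $\{f=1\}$ and $1$ elsewhere, so that $V_J\le\bar V$.

The function $\bar V$ is nonincreasing under inclusion. Indeed, let $Z\subseteq Z'$ with $f(Z)=1$, and delete from $Z$ in the order induced by a random order of $Z'$. After any $k\le|Z|$ deletions from each, what remains of $Z'$ contains what remains of $Z$. Hence $\tau_{Z'}\ge\tau_Z$ under this coupling.

It follows that the indices $i\notin T$ contribute nothing to the first sum in (A.9). An index $i\in T$ contributes at most $\bar V(T\setminus i)/\bar V(T)-1$, which is nonnegative. Conditioning on the first deletion gives

$$\bar V(T)=\frac{\rho}{|T|}\sum_{i\in T}\bar V(T\setminus i).$$

The contributions therefore total at most $|T|(1/\rho-1)\le n/J$.

For the second inequality, note that $\mu_0$ is the law of a uniformly chosen member of a uniformly random maximal chain from $\emptyset$ to $N$. Given that the chain passes through $T$, its parts below and above $T$ are uniformly random. So $\tau_T$ can be read off the chain. Along one chain these crossing times are $1,2,\dots$ on each side of the step at which $f$ changes. Hence

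$$(n+1)\langle P_0,V_J\rangle\le2\sum_{k\ge1}\rho^k=2J.$$

For the third, $|f-Af|(T)$ is the fraction of the $n$ neighbors of $T$ at which $f$ differs from $f(T)$. This is at most $\Pr(\tau_T=1)\le2V_1(T)$.

*Part II: a factor depending on size.* Let $G=\max\{n/P_0,\ 1/a\}$, so that $G\le n/a$. We claim that for large $n$,

$$G(T')\le(1+n^{-1/3})\,G(T)\quad\text{whenever }T'=T\triangle i. \tag{A.10}$$

Suppose $G(T')>G(T)$, and let $t,t'$ be the two sizes. Then $G(T')=n/P_0(T')>1/a$, that is, $\binom n{t'}>\frac1n\binom n{\lfloor n/2\rfloor}$. Hoeffding's bound $\binom n{t'}\le2^ne^{-(2t'-n)^2/(2n)}$ and (A.2) give $|2t'-n|=O(\sqrt{n\ln n})$. Therefore

$$\frac{G(T')}{G(T)}\le\binom n{t'}\Big/\binom nt=1+O\big(\sqrt{(\ln n)/n}\big),$$

which proves (A.10).

*Part III: the weights.* Define

$$W_J=GV_J\quad\text{for }J\le n^{1/3},\qquad W_J=n/a\quad\text{for }J>n^{1/3}.$$

These weights are positive, at most $n/a$, and nondecreasing in $J$. For $J>n^{1/3}$, (a) is trivial, and (b) holds because $\langle W_J,u^2\rangle\le36n\le36J^3$.

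Let $J\le n^{1/3}$. If $r>0$ and $0<r'\le1+1/J$, then $(rr'-1)^+\le2(r-1)^++1/J$. Thus (a) follows from (A.9) and (A.10). For (b), use $W_J\le nV_J/P_0+1/a$ to get

$$\langle W_J,u^2\rangle\le c^2n\langle P_0,V_J\rangle+36\le2c^2J+36.$$

For (c), use $W_1\ge nV_1/P_0$ and (A.9). The sum is at most $\frac4n\langle P_0,V_1\rangle\le8/n^2$. ∎

### SA-9. Proof of Lemma 3

*Part I: one step.* Write $w=w_J$, regarded also as a diagonal matrix, and put $R=wAw^{-1}-A$. Its entry at a pair of neighbors $(T,T')$ is $\frac1n(w(T)/w(T')-1)$, and its other entries vanish. Let $R^+$ and $R^-$ be its entrywise positive and negative parts.

By the Cauchy–Schwarz inequality, the bound $(r-1)^2\le r^2-1$ for $r\ge1$, and Lemma 2(a), every $z$ satisfies

$$\|R^+z\|^2\le\sum_{T'}z(T')^2\cdot\frac1n\sum_i\Big(\frac{W_J(T'\triangle i)}{W_J(T')}-1\Big)^+\le\frac3J\|z\|^2.$$

Since $(1-r)^+\le(1/r-1)^+$ for $r>0$, the nonnegative matrix $R^-$ is entrywise at most the transpose of $R^+$. Hence $\|R\|\le2\|R^+\|\le4J^{-1/2}$.

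*Part II: Chebyshev polynomials.* Let $p_k$ and $q_k$ be the Chebyshev polynomials of the first and second kinds. Then $\|p_k(A)\|\le1$ and $\|q_k(A)\|\le k+1$. Put

$$u_k=p_k(A)u,\qquad e_k=wu_k-p_k(A)(wu).$$

The three-term recurrence gives $e_0=0$, $e_1=Rwu_0$ and $e_{k+1}=2Ae_k-e_{k-1}+2Rwu_k$. Thus, for $k\ge1$,

$$e_k=q_{k-1}(A)Rwu_0+2\sum_{l=1}^{k-1}q_{k-1-l}(A)Rwu_l.$$

With $b_k(J)=\max_{l\le k}\|w_Ju_l\|$, we obtain

$$\|e_k\|\le4k^2J^{-1/2}b_k(J),\qquad b_k(J)\le\|w_Ju\|+4k^2J^{-1/2}b_k(J). \tag{A.11}$$

These inequalities hold for every $J\ge1$. Apply the second at $J'=64k^4J$, where its last coefficient is at most $1/2$. Since the weights increase with $J$,

$$b_k(J)\le b_k(J')\le2\|w_{J'}u\|\le2^{13}k^8\max(J,L)^2.$$

The first inequality in (A.11) now gives $\|e_k\|\le2^{15}k^{10}J^{-1/2}\max(J,L)^2$.

*Part III: general $\varphi$.* The function $\theta\mapsto\varphi(\cos\theta)$ is even, periodic and of class $C^{12}$. Hence $\varphi=\sum_kc_kp_k$ uniformly on $[-1,1]$, with $c_k=O(k^{-12})$. The quantity to be bounded is $\|\sum_kc_ke_k\|$, and $\sum_k|c_k|k^{10}$ is finite. ∎

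### SA-10. Proof of Lemma 4

Let $u=A^jg$ and fix $J\ge1$. Put

$$w=w_J,\qquad z=wA^{12}u,\qquad \beta=J^{-1/2}\max(J,L)^2\ge J^{3/2}.$$

Lemma 3, applied to $y^{12}$ and $y^{13}$, gives

$$\|z-A^{12}(wu)\|\le C\beta,\qquad \|wA^{13}u-Az\|\le C\beta. \tag{A.12}$$

Let $h(y)=\sqrt{\max(y,0)}$. The function $\varphi(y)=y^{12}h(y)$ is of class $C^{12}$ and vanishes on $[-1,0]$. By (A.8), $\varphi(A)u=0$. Lemma 3 therefore gives $\|h(A)A^{12}(wu)\|\le C\beta$, and (A.12) gives $\|h(A)z\|\le C\beta$.

By Lemma 1, $(A^{12}u)^-$ is at most $8P_0$ and has squared norm at most $36a$. By Lemma 2(b), $\|z^-\|\le CJ^{3/2}\le C\beta$. As $z^+=z+z^-$, it follows that $\|h(A)z^+\|\le C\beta$.

Both $z^+$ and $A$ have nonnegative entries, so $\langle z^+,Az^+\rangle\ge0$. On $[-1,1]$ we have $y^2\le|y|=2h(y)^2-y$. Hence

$$\|Az^+\|^2\le2\|h(A)z^+\|^2-\langle z^+,Az^+\rangle\le C\beta^2.$$

Combining this with the bound on $z^-$ and (A.12), we find $\|w_JA^{13}u\|\le C_1\beta$ for an absolute constant $C_1$.

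If $J\ge L^{9/10}$, then $\max(J,L)\le J^{10/9}$, and so $C_1\beta\le C_1J^{-5/18}J^2\le C_1L^{-1/4}J^2$. The lemma holds with $L_0=\max(e,C_1^4)$. ∎

### SA-11. Proof of Theorem 6

*Part I: indicators.* We first show that, for $f$ as in Section 4,

$$|\langle g,f\rangle|\le\frac{C\ln\ln(16K)}{n}. \tag{A.13}$$

The left side is at most $1$, and $\ln\ln(16K)>1$ because $K\ge1$. We may therefore assume that $n$ exceeds any fixed absolute constant.

Let $K_0=\max_TP(T)/P_0(T)$. Then $|g|\le K_0P_0$, and so $|Ag|\le2K_0P_0$ by Lemma 1. Lemma 2(b) gives $\|w_JAg\|\le13K_0J^{3/2}$. Also, $W_J\le n/a$ gives $\|w_JAg\|\le6\sqrt n$. Hence $\|w_JAg\|\le13KJ^{3/2}$, and $Ag$ is $L_1$-regular with $L_1=(13K)^2$.

Let $r\ge0$ be the least integer with $L_1^{(9/10)^r}\le L_0$, and put $j=1+13r$. Then $j\le C\ln\ln(16K)$. Since $K\le n$, we have $j\le n$ for large $n$. After $r$ applications of Lemma 4, the function $u=A^jg$ is $L_0$-regular.

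Fix a smooth $\varphi$ on $[-1,1]$ that equals $1/(1-y)$ on $[-1,0]$. By (A.8), $u=(I-A)\varphi(A)u$. By Lemma 3 with $J=1$,

$$\|w_1\varphi(A)u\|\le\big(\max|\varphi|+C_\varphi\big)L_0^2\le C.$$

The Cauchy–Schwarz inequality and Lemma 2(c) now give

$$|\langle u,f\rangle|=|\langle\varphi(A)u,\ f-Af\rangle|\le\|w_1\varphi(A)u\|\cdot\frac{\sqrt8}{n}\le\frac Cn.$$

By Lemma 1, $|\langle g-u,f\rangle|\le16j/n$. This proves (A.13).

*Part II: monotone functions.* Let $v'$ be monotone with values in $[v(\emptyset),v(N)]$. Then

$$v'=v(\emptyset)+\int_{v(\emptyset)}^{v(N)}\mathbf 1\{v'>\theta\}\,d\theta.$$

Each indicator is either constant, and thus orthogonal to $g$, or covered by (A.13). Hence

$$|\langle g,v'\rangle|\le\frac{C\ln\ln(16K)}{n}\,\big[v(N)-v(\emptyset)\big].$$

Apply this to $v'(T)=v(T\cup i)$ and to $v'(T)=v(T\setminus i)$. Since $\psi_i[v;\mu]-\Psi_i[v]=\langle g,\Delta_iv\rangle$, the upper bound follows.

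*Part III: the lower bound.* For the indicator $v$ of $\{|T|>m\}$, (A.7) gives

$$\big|\psi_1[v;\mu^\dagger]-\Psi_1[v]\big|=a\binom{n-1}{m}\ge\frac a2\binom n{\lfloor n/2\rfloor}=\frac1{2(n+1)}.\qquad∎$$
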